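\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{The Speed of First-Price Auctions\\ between Regret-Minimizing Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolumbus and Nisan showed that if two mean-based regret-minimizing agents converge in a
repeated first-price auction, then they converge to the second-price outcome. For
multiplicative-weights agents we replace the convergence assumption by a convergence rate that
is tight up to logarithmic factors. With learning rate $\eta$ and a gap $\Delta$ between the
values, the average distance from the second-price outcome after $T$ rounds is of order
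$\min\{(\eta T)^{-1/2},(\Delta\eta T)^{-1}\}$, plus roughly the step of the bid grid. This
holds for all values if the initial weights favor low bids by a large enough constant factor,
and for uniform initial weights if the values are either close or far apart. For equal values
we find the exact asymptotic path of the bids. We also prove a polynomial rate for any number
of follow-the-perturbed-leader agents.
\end{abstract}

\section{Introduction}

Two advertisers hand their values $v\ge w$ to learning algorithms, which then bid for them in
a long series of first-price auctions on a grid of step $\epsilon$. What does the auctioneer
earn? Kolumbus and Nisan \cite[Theorem 2]{KN} proved that if the agents are mean-based regret
minimizers, and if their empirical play converges, then in the limit the high player wins and
pays $w$, up to errors that vanish with $\epsilon$. They conjectured that multiplicative
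weights does not need the convergence assumption. They also observed that their simulations
with $v=w$ converge very slowly.

A limit matters to the auctioneer only if it is approached in reasonable time, and known
arguments do not provide this. The convergence proof of Deng, Hu, Lin and Zheng \cite{DHLZ} for
equal values eliminates one bid level at a time and uses $(1/\epsilon)^{\Omega(1/\epsilon)}$
rounds. They leave the true rate open. This rate is the subject of the present paper.

Let us first fix what we measure. Normalize $v=1$, put $\Delta=v-w$, and let $p_t$ be the price
in round $t$. The distance of the play from the second-price outcome is
\[
\err_T=\frac1T\sum_{t=1}^T|p_t-w|\;+\;\Delta\cdot(\text{fraction of the rounds lost by the
high player}),
\]
where ties are counted fractionally. With two bidders, the second term is the average loss of
welfare.

\subsection{Multiplicative-Weights Agents}

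We consider two agents that run the exponential version of multiplicative weights (Hedge
\cite{FS}) with learning rate $\eta$. They sample their bids independently and update against
the opponent's realized bid. The initial weight of bid $b$ is proportional to $e^{-\beta b}$
for a constant $\beta\ge0$, so $\beta=0$ is the usual uniform start. We let $T\to\infty$ with
\begin{equation}\label{eq:regime}
\eta T\to\infty,\qquad \eta^2T\le\ln T,\qquad \epsilon\ge 1/T,
\end{equation}
which includes the usual tunings of $\eta$. Both $\epsilon$ and $w$ may depend on $T$.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,\beta_0>0$ with the following property. Fix $\beta\ge0$ and
suppose that one of the following holds:
\[
\text{(a) }\beta\ge\beta_0;\qquad\quad
\text{(b) }w\le0.4;\qquad\quad
\text{(c) }\beta=0\text{ and }w\ge1-c_0 .
\]
If $\epsilon$ is below a constant depending on $\beta$, then with probability $1-O(1/T)$,
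\[
\err_T=O\left(\epsilon\ln^5\frac1\epsilon+
\ln^2T\cdot\min\Big\{\frac1{\sqrt{\eta T}},\frac1{\Delta\,\eta T}\Big\}\right).
\]
If also $w\ge0.1$ and $\epsilon\ln^5(1/\epsilon)\le\max\{\Delta,(\eta T)^{-1/2}\}$, then on the
same event $\err_T=\Omega(\min\{(\eta T)^{-1/2},(\Delta\eta T)^{-1}\})$. The implied constants
depend only on $\beta$.
\end{theorem}

No convergence is assumed, and the rate does not deteriorate as the grid is refined. For
$\eta=T^{-1/2}$ the rate is $T^{-1/4}$ when the values are equal and $T^{-1/2}$ when they are
separated, up to logarithmic factors. In particular, $\tilde O(\epsilon^{-4})$ rounds bring the
error down to $\tilde O(\epsilon)$. The proof also shows that the first term is $O(\epsilon)$
unless $\Delta=O(\epsilon\ln^5(1/\epsilon))$.

The conclusion is stronger than that of \cite{KN}, but it concerns a specific algorithm rather
than all mean-based ones. It also leaves a gap: for exactly uniform initial weights, we do not
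cover $0.4<w<1-c_0$. We have not computed $c_0$ or $\beta_0$.

\subsection{Equal Values}

In the slow case singled out in \cite{KN}, we can say where the bids are in each individual
round.

\begin{theorem}\label{thm:path}
There is an absolute constant $c\in[2/e,\sqrt8]$ with the following property. Let $v=w=1$,
$\beta=0$ and $\epsilon\ln^6(1/\epsilon)\le(\eta T)^{-1/2}$, with $\epsilon\to0$. For every
round $t=t(T)\le T$ with $\eta t\to\infty$, the bid $b_i^t$ of either agent satisfies
\[
\sqrt{\eta t}\,(1-b_i^t)\to c\quad\text{in probability}.
\]
With probability tending to $1$, the average revenue is $1-(2c+o(1))/\sqrt{\eta T}$.
\end{theorem}

Both theorems come from one picture. The two bid distributions form a narrow front that moves
up while keeping $(v-p_t)(w-p_t)(\beta+\eta t)$ nearly constant. The difficulty is to show that
the front does not spread, since the agents might take turns making low bids attractive to each
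other. We exclude this with a potential that contracts whenever both agents win. Once the front
is within $\Delta/2$ of $w$, a second argument bounds all the future utility of the low player,
and with it the lost revenue.

\subsection{Follow the Perturbed Leader}

Our last result allows any number of bidders and any values. A follow-the-perturbed-leader
(FTPL) agent \cite{KV} gives each bid an initial score in $[0,K]$, drawn once. After each round
it adds to the score of each bid the utility that this bid was sure to earn; thus it counts a
tie as a loss. It plays the lowest bid of maximum score. The case $K=0$ is fictitious play.

\begin{theorem}\label{thm:ftpl}
Consider $n\ge2$ FTPL agents whose two highest values are $v=1$ and $w$, and put
$R=K+1+1/\epsilon$. For all initial scores and every grid point $z\le w-2\epsilon$, the number
of rounds with $p_t<z$ is at most
\[
\frac{2R}{(v-z-\epsilon)(w-z-\epsilon)} .
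\]
Moreover, $\err_T=O\big(\epsilon+\min\{\sqrt{R/T},\,R\ln T/(\Delta T)\}\big)$ for all $T\ge3$.
\end{theorem}

\section{Further Related Work}

Low regret alone does not force the second-price outcome, because the auction has coarse
correlated equilibria with low revenue \cite{FLN}. Positive results therefore use more about
the agents. Hon-Snir, Monderer and Sela \cite{HMS} studied fictitious play. Mean-based
algorithms, defined in \cite{BMSW}, were analyzed by Feng et al.\ \cite{Feng} after a phase of
pure exploration, and by \cite{KN,DHLZ} without one. Nisan and Zerah \cite{NZ} show that a
wider class of agents asymptotically avoids iteratively dominated strategies. Ahunbay, Zheng
and Lin \cite{AZL} prove, for all values and a fixed grid, that online gradient ascent reaches
the second-price outcome in time average. That algorithm is not mean-based, and their proof
also eliminates bids iteratively.

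Polynomial rates are known under the stronger assumption of low swap regret. Ipsen and
Skoulakis \cite{IS} obtained the first such rate. Agrawal \cite{Agr} showed that the worst
revenue loss of an approximate correlated equilibrium is of the order of the square root of its
approximation error, up to the grid step; see also \cite{Short}. These results do not apply to
multiplicative weights or FTPL, which have no swap-regret guarantee. We know of no earlier rate
for multiplicative weights in this auction that is polynomial in $1/\epsilon$.

Our potentials are built from the usual logarithm of the total weight \cite{FS}, restricted to
subsets of the bids. The proof of Theorem~\ref{thm:ftpl} uses the ``be the leader'' inequality
of \cite{KV}, and ends with a discrete Gr\"onwall argument for the distribution of the price.
The latter is the method of \cite{Agr}, and we claim no novelty for that step.

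\section{Preliminaries}

Values $v_1=v=1$ and $v_2=w>0$ are multiples of $\epsilon$, and bidder $i$ bids in
$\{0,\epsilon,\dots,v_i\}$. We write $j$ for her opponent. Let $\theta(b,b')$ be $1$, $\frac12$
or $0$ according as $b>b'$, $b=b'$ or $b<b'$. In round $t$, bidder $i$ gets the share
$\theta_i^t=\theta(b_i^t,b_j^t)$ of the item and the utility $u_i^t=(v_i-b_i^t)\theta_i^t$.

We rescale time. The \emph{length} of a set of rounds is $\eta$ times its size, and
$\tau_t=\beta+\eta t$. A bidder \emph{wins for length} $\eta\sum_t\theta_i^t$, and we put
$U_i(r,r')=\eta\sum_{r<t\le r'}u_i^t$. Define
\[
A_i^t(b)=\beta+\eta\sum_{s\le t}\theta(b,b_j^s),\qquad
W_i^t(b)=(v_i-b)A_i^t(b),\qquad M_i^t=\max_bW_i^t(b).
\]
Note that $A_i^t(b)\le\tau_t$, and that $A_i^t(b)$ is nondecreasing in $b$ and in $t$. In round
$t+1$, bidder $i$ bids $b$ with probability proportional to $e^{W_i^t(b)}$. Let
$Z_i^t(z)=\epsilon\sum_{b\ge z}e^{W_i^t(b)}$ and $Z_i^t=Z_i^t(0)$. A bid $b$ of bidder $i$ in
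round $t+1$ is \emph{stray} if $\tau_t\ge1$ and $W_i^t(b)<M_i^t-10\ln\tau_t$. Otherwise it is
\emph{regular}.

\begin{lemma}\label{lem:basic}
We have $\epsilon e^{M_i^t}\le Z_i^t\le2e^{M_i^t}$. If $W_i^t(b)\ge1$, then
$Z_i^t(b)\ge e^{W_i^t(b)-1}/\tau_t$. If $M_i^t\ge1$, then the bid of $i$ in round $t+1$ is
stray with conditional probability at most $6\tau_t^{-9}$.
\end{lemma}

\begin{proof}
There are at most $2/\epsilon$ bids, which gives the first statement. If $W_i^t(b)\ge1$, then
$v_i-b\ge1/\tau_t$. So at least $1/(\epsilon\tau_t)$ bids lie in $[b,b+1/\tau_t]$, and on each
of them $W_i^t\ge W_i^t(b)-1$, as $A_i^t$ is nondecreasing. This gives the second statement.
Applying it to a maximizer gives the third.
\end{proof}

All the randomness is handled by one event. Let the dynamics run for $2T$ rounds, and let
$\E_t$ denote expectation given the first $t$ rounds. The event $\mathcal E$ says that the
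following hold for all $0\le r<r'\le2T$, where $\ell=\eta(r'-r)$ and sums are over $r<t\le r'$.

\begin{itemize}
\item[(E1)] $\big|\eta\sum(X_t-\E_{t-1}X_t)\big|\le10\sqrt{\eta\ell\ln T}$ whenever $X_t$ is
one of
\[
u_i^t,\quad\theta_i^t,\quad\theta(z,b_i^t),\quad\one[b_i^t<z],\quad\one[p_t<z],\quad
u_1^t\one[p_t<z],\quad\eta^{-1}\ln\frac{Z_i^t(z)}{Z_i^{t-1}(z)}
\]
for some bidder $i$ and grid point $z$ (with $z\le v_i$ in the last case).
\item[(E2)] $\eta\sum X_t\le2\eta\sum\E_{t-1}X_t+\frac12$ whenever $X_t$ indicates that some
bid in round $t$ is stray, or indicates that $b_2^t\notin[z,w)$ for a given grid point $z$.
\end{itemize}

These are $O(T^3)$ conditions on variables in $[0,1]$. Each condition (E1) fails with
probability at most $2T^{-50}$, by Azuma's inequality. Each condition (E2) fails with
probability at most $e^{-1/(2\eta)}$, because $\exp\sum(X_t-2\E_{t-1}X_t)$ has mean at most
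$1$. Hence $\Pr(\mathcal E)=1-O(1/T)$. \emph{In all arguments about multiplicative weights we
assume that $\mathcal E$ holds and that $T$ is large.}

For a random variable $X\in[0,1]$ we have $\eta\E X\le\ln\E e^{\eta X}\le\eta\E X+\eta^2$.
Therefore
\begin{equation}\label{eq:drift}
\E_t\ln\frac{Z_i^{t+1}(z)}{Z_i^t(z)}-\eta\,\E_t\big[u_i^{t+1}\mid b_i^{t+1}\ge z\big]
\in[0,\eta^2].
\end{equation}
With $z=0$ and (E1), this gives
\begin{equation}\label{eq:regret}
\big|\ln Z_i^{r'}-\ln Z_i^r-U_i(r,r')\big|\le20\sqrt{\eta\ell\ln T}+\eta\ell .
\end{equation}
In particular, by \eqref{eq:regime} and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:global}
M_i^{r'}-M_i^r=U_i(r,r')+O(\ln T).
\end{equation}

Finally, it suffices to bound the revenue shortfall. Only bidder $1$ can bid above $w$, so
$u_1^t\le\Delta\theta_1^t+(w-p_t)_+-(p_t-w)_+$. Thus, for any number of bidders,
\begin{equation}\label{eq:err}
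\sum_{t\le T}u_1^t\ge(\Delta-\epsilon)T-R
\quad\Longrightarrow\quad
\err_T\le\frac2T\sum_{t\le T}(w-p_t)_++\epsilon+\frac RT .
\end{equation}
The premise is trivial if $\Delta=0$. Otherwise it says that bidder $1$ has regret at most $R$
against the bid $w+\epsilon$.

\section{The Bidding Front}\label{sec:front}

In this section we show that a narrow front stays narrow, and we find its speed. Fix a starting
time $s_0$ at which $M_1^{s_0},M_2^{s_0}\ge1$ and $\tau_{s_0}\ge10$. By Lemma~\ref{lem:basic}
and (E2), \emph{the rounds after $s_0$ that contain a stray bid have total length at most
$1$}. We use this fact repeatedly. The nearly conserved quantity is
\[
\Pi_t=M_1^tM_2^t/\tau_t .
\]

\begin{definition}
Let $a\le h<w$ be grid points. A time $s\ge s_0$ is \emph{bracketed by $[a,h]$} if:
\begin{itemize}
\item[(B1)] $W_i^s(b)\le M_i^s-30\ln\tau_s$ for $i=1,2$ and all $b<a$;
\item[(B2)] up to time $s_0$ each bidder bid above $h$ for length at most $1$, and no regular
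bid in $(s_0,s]$ exceeded $h$.
\end{itemize}
\end{definition}

By (B1), the maximizers of $W_i^s$ are at least $a$, so $M_i^s\le(v_i-a)\tau_s$.

\begin{lemma}\label{lem:step}
Let $s\le T$ be bracketed by $[a,h]$, and let $\sigma$ be a multiple of $\epsilon$. Put
$\tau=\tau_s$, $L=\ln\tau$, $m_i=v_i-a$, $\mu=m_2$ and $\rho=\sigma/\mu$. Suppose that $L$
exceeds a large absolute constant and that
\[
\Delta\le2\mu,\quad h-a\le2\sigma,\quad\rho\le\tfrac1{100},\quad\sigma\ge L^2\epsilon,\quad
\sigma\tau\ge L^4,\quad\rho\eta\tau\ln T\le L^{-1/2}.
\]
Then some $s'>s$ with $\tau_{s'}\le(1+7\rho)\tau$ is bracketed by $[h,h+\sigma]$. All regular
bids in $(s,s']$ lie in $[a,h+\sigma]$, and for $s\le t\le s'$,
\[
M_i^t=(1+O(\rho))\,m_i\tau_t,\qquad \ln(\Pi_t/\Pi_s)=O(\rho^2+\rho L^{-3}).
\]
\end{lemma}

\begin{proof}
Note that $\mu\le m_1\le3\mu$, and that a bid in $[a,h+\sigma]$ leaves bidder $i$ a margin
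between $(1-3\rho)m_i$ and $m_i$. We consider only times in $[s,s+N]$, where
$N=\lceil8\rho\tau/\eta\rceil\le T$. This interval has length at most $9\rho\tau$. So on it
$\ln\tau_t\le L+1$, and the errors in (E1) and \eqref{eq:regret} are $O(L^{-1/4})$. Put
$\nu=L^{-1/5}$, which exceeds any fixed number of these errors. By \eqref{eq:regret} and
Lemma~\ref{lem:basic},
\begin{equation}\label{eq:local}
|M_i^{r'}-M_i^r-U_i(r,r')|\le2L\qquad(s\le r\le r'\le s+N).
\end{equation}
Let $H_t^i$ be the maximum of $h$ and the regular bids of $i$ in $(s,t]$, and let
$H_t=\max(H_t^1,H_t^2)$. Let $s'$ be the first time with $H_{s'}\ge h+\sigma/2$, or $s+N$ if
there is none.

\step{Claim 1}: For $s\le t<s'$, a regular bid $b$ of $i$ in round $t+1$ satisfies
$a\le b\le H_t^j+2\sigma/L^2$. For $s\le t\le s'$,
\begin{equation}\label{eq:M}
(1-3\rho)m_i\tau_t-2\le M_i^t\le m_i\tau_t .
\end{equation}
Also $\tau_{s'}\le(1+7\rho)\tau$, and hence $H_{s'}\ge h+\sigma/2$.

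\step{Proof}: For $b<a$, the score $W_i(b)$ grows only when $j$ bids below $a$. As long as such
bids are stray, it grows by at most $1$ in total. Since $M_i$ does not decrease, (B1) and
induction show that all bids below $a$ remain stray.

By (B2), $A_i^t(b)\ge\tau_t-2$ for $b>H_t^j$. Comparing a regular bid $b$ with
$H_t^j+\epsilon$ gives
\[
(v_i-b)\tau_t\ge M_i^t-11L\ge(v_i-H_t^j-\epsilon)\tau_t-12L .
\]
So $b-H_t^j\le\epsilon+12L/\tau\le2\sigma/L^2$. In particular $H_{s'}\le h+0.6\sigma$. The
lower bound in \eqref{eq:M} now comes from the bid $h+\sigma$. The upper bound holds because
the maximizers are at least $a$.

By \eqref{eq:M} and \eqref{eq:local}, and because only one item is sold per round,
\[
2(1-3\rho)\tau_{s'}-2\tau-\frac4\mu\le\sum_i\frac{M_i^{s'}-M_i^s}{m_i}
\le\tau_{s'}-\tau+\frac{4L+2}\mu .
\]
As $(4L+6)/\mu\le\rho\tau/2$, we get $\tau_{s'}\le(1+7\rho)\tau$, and so $s'<s+N$.

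\step{Claim 2}: Let $s\le r<r'\le s'$ and $H_{r'}\ge H_r+d$, where $d\ge\sigma/(50L)$. Then in
$(r,r']$ each bidder makes a regular bid above $h$, and each wins for length at least
$d\tau/(9\mu)$.

\step{Proof}: By Claim 1, each bidder $i$ makes a regular bid of at least $H_r+d/2$ in
$(r,r']$. Let her first such bid be in round $q+1$, and put $x=v_i-H_r-d/2$. Then
\[
M_i^q\le x\tau_q+11L,\qquad M_i^r\ge(x+d/2-\epsilon)\tau_r-2 .
\]
Suppose that $j$ wins for length $\ell$ in $(r,q]$. The regular bids of $i$ in this interval
have margin at least $x$, so $U_i(r,q)\ge x(\tau_q-\tau_r-\ell)-1$. Now \eqref{eq:local} gives
$x\ell\ge(d/2-\epsilon)\tau-14L\ge d\tau/3$. Since $x\le3\mu$, the claim follows.

\smallskip
Call a bid \emph{low} if it is below $h$ and \emph{high} otherwise. Let $P_i=P_i(t)$ be the
conditional probability that $i$ bids low in round $t+1$.

\step{Claim 3}: There is a time $r^*\in[s,s']$ with $H_{r^*}\le h+\sigma/4$ such that
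$P_i(t)\le21\nu$ for $i=1,2$ and $r^*\le t\le s'$.

\step{Proof}: Put
\[
\phi_i(t)=-\ln(1-P_i(t))=\ln Z_i^t-\ln Z_i^t(h),\qquad
\psi_i=\frac{\mu}{m_i}\,\phi_i,\qquad\Psi=\psi_1+\psi_2 .
\]
Fix $t\in[s,s')$ and drop the superscript $t+1$. By \eqref{eq:drift}, the expected increment of
$\phi_i$ is at most
\[
\eta\big(\E_t[u_i\one[b_i<h]]-P_i\,\E_t[u_i\mid b_i\ge h]\big)+\eta^2 .
\]
Let $\xi_i=\E_t[\theta_i\one[b_i<h]]$ and $y_i=P_i\,\E_t[\theta_i\mid b_i\ge h]$. A low bid can
win only against a low bid, and a high bid always beats a low one. Also, conditioning on a high
bid can only raise the chance of winning. So
\begin{equation}\label{eq:xy}
\xi_1+\xi_2=P_1P_2\le y_i,\qquad y_i\ge P_i\,\E_t\theta_i .
\end{equation}

Bids below $a$ have probability at most $6\tau^{-9}$. To control bids above $h+\sigma$, take a
multiple $d'$ of $\epsilon$ in $[\sigma/5,\sigma/4]$. If $b>h+\sigma$, then $b-d'>H_t$, and so
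$W_i^t(b-d')\ge W_i^t(b)+\sigma\tau/5-2$. Thus, conditionally on being high, the bid exceeds
$h+\sigma$ with probability at most $e^{2-\sigma\tau/5}\le\tau^{-9}$. It follows that the
expected increment of $\psi_i$ is at most
\[
\eta\mu\big(\xi_i-(1-3\rho)y_i\big)+7\eta\tau^{-9}+\eta^2 .
\]
For $s\le r\le r'\le s'$ put $Y_i=\eta\mu\sum_{r\le t<r'}y_i(t)$. By \eqref{eq:xy} and (E1),
\begin{equation}\label{eq:pot}
\Psi(r')+0.4\,(Y_1+Y_2)\le\Psi(r)+\nu,\qquad\quad
\psi_i(r')\le\psi_i(r)+3\rho Y_i+\nu .
\end{equation}
Suppose that each $\psi_i$ is at most $\chi$ at some time in $[r,r']$; the two times may
differ. Apply the second inequality from these times, and bound $Y_1+Y_2$ by the first. This
gives the contraction
\begin{equation}\label{eq:contract}
\Psi(r')\le\Psi(r)/10+2\chi+3\nu .
\end{equation}

Starting at $s$, form $2\lceil L\rceil$ consecutive blocks, each ending as soon as $H$ has
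risen in it by $d=\sigma/(50L)$. By Claim 1, $H$ rises by at most $2d$ in a block. So the last
block ends at a time $r^*$ with $H_{r^*}\le h+\sigma/4$.

By Claim 2, in every block each bidder makes a regular high bid. Just before she does,
Lemma~\ref{lem:basic} gives $\phi_i\le11\ln\tau_t+2\le12L$. So \eqref{eq:contract} holds in
every block with $\chi=12L$. Initially $\phi_i(s)\le\tau+\ln(4/\mu)\le3e^L$. Hence
$\Psi\le30L$ at the end of block $\lceil L\rceil$ and of every later block.

In each of the last $\lceil L\rceil$ blocks, \eqref{eq:pot} therefore gives $Y_i\le80L$. On the
other hand, \eqref{eq:xy}, Claim 2 and (E1) give
\[
Y_i\ge\frac{d\tau}{10}\min_tP_i(t)\ge\frac{L^3}{500}\min_tP_i(t),
\]
where the minimum is over the block. So $\min_tP_i(t)=O(L^{-2})$, and in these blocks
\eqref{eq:contract} holds with $\chi=\nu$. We obtain $\Psi(r^*)\le6\nu$. By \eqref{eq:pot},
$\Psi\le7\nu$ on $[r^*,s']$. The claim follows since $P_i\le\phi_i\le3\Psi$.

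\smallskip
We can now finish. In $(r^*,s']$ each bidder wins for length at least $\rho\tau/36$, by Claim 2
with $d=\sigma/4$. So by \eqref{eq:local}, $M_i$ grows by at least $m_i\rho\tau/40-3L$. By
Claim 3 and (E1), her opponent bids low for length $O(\nu\rho\tau)$. So for $b<h$ the score
$W_i(b)$ grows by at most $O(\nu)m_i\rho\tau+1$. Since $m_i\rho\tau\ge\sigma\tau\ge L^4$, we
get $M_i^{s'}-W_i^{s'}(b)\ge L^4/100\ge30\ln\tau_{s'}$ for all $b<h$. This is (B1) for
$[h,h+\sigma]$, and (B2) follows from Claim 1.

Finally, suppose that $i$ wins for length $\ell_i$ in $(s,t]$, so that
$\ell_1+\ell_2=\tau_t-\tau=O(\rho\tau)$. By \eqref{eq:local},
$M_i^t-M_i^s=(1+O(\rho))m_i\ell_i+O(L)$. Dividing by $M_i^s=(1+O(\rho))m_i\tau$ gives
$\ln(M_i^t/M_i^s)=\ell_i/\tau+O(\rho^2+\rho L^{-3})$. Summing over $i$ and subtracting
$\ln(\tau_t/\tau)$ gives the estimate for $\Pi_t$.
\end{proof}

We iterate the lemma until the distance of the front from $w$ falls below
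\[
\lambda_t=\max\{\Delta/2,\ \epsilon\ln^5\tau_t\}.
\]

\begin{lemma}\label{lem:run}
Let $s_0<T$ be bracketed by $[a,h]$, with $h-a\le\gamma(w-a)$, $w-a\ge\lambda_{s_0}$ and
$\Pi_{s_0}\ge1/4$. Suppose that $\gamma$ and $1/\tau_{s_0}$ are below a small absolute constant
and that $\tau_{s_0}$ stays bounded as $T\to\infty$. Then there is a time $s_*$, bracketed by
some $[a_*,h_*]$, for which $\mu_*=w-a_*$ satisfies the following.
\begin{itemize}
\item[(i)] Either $s_*\ge T$ or $\mu_*<\lambda_{s_*}$.
\item[(ii)] $\mu_*\ge0.9\lambda_{s_*}$ and $\mu_*^2\tau_{s_*}=\Theta(\Pi_{s_0})$.
\item[(iii)] Every regular bid $b$ in a round $t\in(s_0,s_*]$ satisfies $w-b\ge\Delta/3$ and
\[
(v-b)(w-b)\,\tau_t=\big(1+O(\gamma+\ln^{-2}\tau_{s_0})\big)\,\Pi_{s_0}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
As long as the current time $s$ and bracket $[a,h]$ satisfy $s<T$ and $\mu\ge\lambda_s$, apply
Lemma~\ref{lem:step}. Take for $\sigma$ the least multiple of $\epsilon$ that is at least
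$\max\{(h-a)/2,\mu L^{-3}\}$. Index the steps by $k=0,1,\dots$. We show by induction that the
hypotheses of that lemma hold and that $\Pi_t/\Pi_{s_0}$ stays in $[1/2,2]$.

The conditions $\Delta\le2\mu$, $h-a\le2\sigma$ and $\sigma\ge L^2\epsilon$ hold by
construction. By (B1), $3\mu^2\tau\ge\Pi_s\ge1/8$. So $\sigma\tau=\Omega(\sqrt\tau L^{-3})$,
which exceeds $L^4$. We have $\rho_0\le\gamma+2L_0^{-3}$. Since $\mu_k\ge0.98\mu_{k-1}$ and
$\epsilon\le\mu_kL_k^{-5}$, we also have $\rho_k\le\max\{0.6\rho_{k-1},2L_k^{-3}\}$. As
$L_k\le L_{k-1}+0.07$, this gives
\begin{equation}\label{eq:rho}
\rho_k\le\max\{0.6^k\rho_0,\ 2L_k^{-3}\}\le1/100 .
\end{equation}

For the last hypothesis, note that $\eta\tau\ln T\le17L^2$. Indeed, if $\tau\le T^{1/4}$ then
the left side is at most $1$, and otherwise $\ln T\le4L$ and $\eta\tau\le\ln T+1$. So the
hypothesis holds when $\rho_k\le2L_k^{-3}$. If $\rho_k>2L_k^{-3}$, then
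$0.6^k>2(L_0+k)^{-3}$. In that case $k$ and $\tau$ are bounded independently of $T$, and the
hypothesis holds because $\eta\ln T\to0$.

In all steps made so far $\mu^2\tau=\Theta(\Pi_{s_0})$, so
$L_k=L_0+2\ln(\mu_0/\mu_k)+O(1)$. Also
$\mu_{k+2}=\mu_{k+1}-\sigma_k\le(1-\rho_k)\mu_{k+1}$. Hence the steps with $L_k$ in any given
unit interval have $\sum\rho_k=O(1)$. With \eqref{eq:rho}, the total change of $\ln\Pi$ is
therefore
\[
O\Big(\sum_k\rho_k(\rho_k+L_k^{-3})\Big)=O(\gamma^2+L_0^{-2}).
\]
This closes the induction. Statement (i) is the stopping rule. Statement (ii) holds because the
last step changes $\mu$ by at most $2\%$ and $\tau$ by at most $7\%$. For (iii), a regular bid
$b$ in step $k$ has $w-b\ge0.97\mu_k$, and $(v_i-b)\tau_t=(1+O(\rho_k))M_i^t$ for both $i$.
\end{proof}

\section{Multiplicative-Weights Agents}

\subsection{Before and After the Front}

If $\beta$ is large, then time $0$ is bracketed by $[0,0]$. Under uniform weights the front has
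to form first. The proof of the following lemma is in Appendix~\ref{app:start}.

\begin{lemma}\label{lem:start}
There is an absolute constant $c\in[2/e,\sqrt8]$ with the following property. Fix
$\gamma\in(0,1)$, and then a sufficiently large $\bar\tau$. Let $\beta=0$, and let $\Delta$ and
$\epsilon$ be small enough in terms of $\gamma$ and $\bar\tau$. Then
$s_0=\lceil\bar\tau/\eta\rceil$ is bracketed by some $[a,h]$ with
\[
w-a\ge c/\sqrt{\bar\tau},\qquad h-a\le3\gamma(w-a),\qquad
M_i^{s_0}=(1+O(\gamma))\,c\sqrt{\bar\tau}.
\]
\end{lemma}

The next two lemmas deal with the time after $s_*$. The first says that the high player does
not return to the bids behind the front.

\begin{lemma}\label{lem:trap}
Let $s<T$ be bracketed by $[a,h]$. Suppose that $\tau=\tau_s$ exceeds a large absolute constant
and that $(\Delta+\epsilon)\tau\ge100$. Then in $(s,T]$ bidder $1$ bids below $a$ for length at
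most $1$.
\end{lemma}

\begin{proof}
We may assume that $a>0$, so $M_2^s\ge30\ln\tau$ by (B1). We show by induction that the bids
below $a$ remain stray for bidder $1$. Suppose that this is so in the rounds $(s,t]$.

Then for $b<a$ the score $W_2(b)$ has grown by at most $1$, while $W_2(w)=0$ and $Z_2$ has not
decreased. By Lemma~\ref{lem:basic}, in each of these rounds bidder $2$ bids outside $[a,w)$
with probability at most $2e^2\tau^{-29}\le\tau^{-2}$. By (E2), she does so for length at most
$2\tau_t/\tau^2+1$. Hence
\[
W_1^t(b)\le M_1^s-30\ln\tau+2\tau_t/\tau^2+1\qquad(b<a).
\]
If $\tau_t\le\tau^2$, this is less than $M_1^t-10\ln\tau_t$. If $\tau_t>\tau^2$, it is at most
$2\tau_t/\tau$, while
\[
M_1^t\ge W_1^t(w-\epsilon)\ge0.4(\Delta+\epsilon)\tau_t\ge40\,\tau_t/\tau .
\]
The difference is then at least $38\sqrt{\tau_t}>10\ln\tau_t$.
\end{proof}

The second lemma needs no concentration of the bids. It shows that once the low player's margin
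is small compared with $\Delta$, the high player seldom lets her win.

\begin{lemma}\label{lem:end}
Let $\Delta\ge10^4\epsilon$ and $s<T$, and let $a<w$ be a grid point with
$\mu=w-a\le2\Delta/3$. Suppose that $M_i^s\le(v_i-a)\tau_s$ for $i=1,2$, and that in $(s,T]$
bidder $1$ bids below $a$ for length at most $1$. Then
\[
\eta\sum_{s<t\le T}(w-p_t)_+=O\big((\mu\tau_s+\ln T)\ln T\big).
\]
\end{lemma}

\begin{proof}
All sums over $t$ range over $(s,T]$. Put $g_t=w-p_t$, $M=M_2^T$ and $D=\mu\tau_s+\ln T$. For a
grid point $x\in(0,w]$, let $N(x)$ be the length of the rounds with $g_t\ge x$. In these rounds
bidder $1$ bids at most $w-x$. So bidder $2$'s scores of the bids $w-x+\epsilon$ and $w-x$ give
\begin{equation}\label{eq:N}
(x-\epsilon)N(x)\le M,\qquad xN(x)\le2M .
\end{equation}
The sum in the lemma equals $\epsilon\sum_xN(x)\le2M(1+\ln T)$. It remains to show that
$M=O(D)$.

Fix a grid point $x\in(0,\mu]$. Put $z=w-x+\epsilon$ and $\phi(t)=\ln Z_1^t-\ln Z_1^t(z)\ge0$.
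At time $s$ the bids in $(w,w+\mu]$ have score at least $(\Delta-\mu)\tau_s$. Hence
$\phi(s)\le2\mu\tau_s+\ln(2/\mu)=O(D)$.

Above $w$, bidder $1$'s weights decay geometrically with ratio $e^{-\epsilon\tau_t}$. So,
conditionally on a bid of at least $z$, her mean margin is at least
$\Delta-\epsilon-\min\{1,1/\tau_t\}$. Such a bid beats every bid below $z$. By
\eqref{eq:drift}, the expected increment of $\phi$ is therefore at most
\[
\eta\,\E_t\big[(u_1^{t+1}-\Delta+\epsilon)\one[p_{t+1}<z]\big]+\eta\min\{1,1/\tau_t\}+\eta^2 .
\]
The last two terms sum to $O(\ln T)$. We now use (E1), $\phi(T)\ge0$ and
$u_1^t=(1-\theta_2^t)(\Delta+g_t)$ to get
\begin{align*}
\eta\sum_{t:\,g_t\ge x}\theta_2^t(\Delta+g_t)
&\le\eta\sum_{t:\,g_t\ge x}(g_t+\epsilon)+O(D)
=(x+\epsilon)N(x)+\epsilon\sum_{x'>x}N(x')+O(D)\\
&\le M\Big(1+\ln\frac\mu x+\frac{5\epsilon}x\Big)+O(D).
\end{align*}
The last step uses \eqref{eq:N}, and $N(x')\le1$ for $x'>\mu$. By rounding up, the same bound
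holds for every real $x\in(0,\mu]$, with $5\epsilon/\max\{x,\epsilon\}$ in place of
$5\epsilon/x$.

Integrate this bound over $(0,\mu]$ against $\Delta(\Delta+x)^{-2}dx$. This measure gives mass
$g/(\Delta+g)$ to $(0,g]$, and the rounds with $g_t>\mu$ have length at most $1$. So
\[
U_2(s,T)\le M\left[\frac\mu{\Delta+\mu}+\ln\Big(1+\frac\mu\Delta\Big)
+\frac{5\epsilon}\Delta\Big(1+\ln\frac\Delta\epsilon\Big)\right]+O(D).
\]
The bracket is at most $0.4+\ln(5/3)+0.006<0.92$. By \eqref{eq:global},
$M\le M_2^s+U_2(s,T)+O(\ln T)\le0.92M+O(D)$, as required.
\end{proof}

\subsection{The Rate of Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Gamma=\min\{\sqrt{\eta T},1/\Delta\}\ge1$ and $S=\eta\sum_{t\le T}(w-p_t)_+$. By
\eqref{eq:global}, the premise of \eqref{eq:err} holds with $R=O(\ln T/\eta)$. So for the upper
bound it suffices to show that
\[
S=O\big(\Gamma\ln^2T+\eta T\epsilon\ln^5(1/\epsilon)\big).
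\]

\step{Case I}: $w\le0.4$. Lemma~\ref{lem:end} with $s=0$ and $a=0$ gives $S=O(\ln^2T)$.

\step{Case II}: $w>0.4$. Under (a), take $s_0=0$ and the bracket $[0,0]$, so that
$\Pi_0=\beta w$. Under (c), take $s_0$ from Lemma~\ref{lem:start}, with a small absolute
$\gamma$ and a large absolute $\bar\tau$, and then choose $c_0$ small enough. In this case
$\Pi_{s_0}=(1+O(\gamma))c^2\ge1/4$. In both cases Lemma~\ref{lem:run} applies and
$\Pi_{s_0}=\Theta(1)$.

By (iii), the regular bids in $(s_0,s_*]$ satisfy $w-b=\Theta(\tau_t^{-1/2})$. By (ii),
$\tau_{s_*}=O(\Delta^{-2})$. So the rounds up to $\min\{s_*,T\}$ contribute $O(\Gamma)$ to $S$.

Suppose that $s_*<T$. By (i) and (ii),
$(\Delta+\epsilon)\tau_{s_*}\ge\mu_*\tau_{s_*}/\ln^5\tau_{s_*}\ge100$, so
Lemma~\ref{lem:trap} applies. If $\mu_*<\Delta/2$, then (ii) gives $\Delta\ge10^4\epsilon$ and
$\mu_*\tau_{s_*}=O(\sqrt{\tau_{s_*}})=O(\Gamma)$. By Lemma~\ref{lem:end}, the remaining rounds
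contribute $O(\Gamma\ln^2T)$. Otherwise $\Delta/2\le\mu_*<\epsilon\ln^5\tau_{s_*}$, and
$\tau_{s_*}=O(\epsilon^{-2})$ by (ii). The remaining rounds then contribute at most
$1+\eta T\mu_*=1+O(\eta T\epsilon\ln^5(1/\epsilon))$. This proves the upper bound.

\smallskip
For the lower bound we show that $S=\Omega(\Gamma)$. In the first $\lfloor1/\eta\rfloor$ rounds
both bid distributions are within a factor $e^{\beta+1}$ of uniform. So in each of them
$p_t<w/2$ with probability $\Omega(1)$, and (E1) gives $S=\Omega(1)$. This settles Case I,
where $\Gamma<2$. In Case II, statements (i) and (ii) and the assumption on $\epsilon$ give
$\tau_{\min\{s_*,T\}}=\Omega(\Gamma^2)$. Then (iii) gives $S\ge\Omega(\Gamma)-O(1)$. Together
with $S=\Omega(1)$, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Fix a small $\gamma>0$ and a large $\bar\tau$ with $\ln^{-2}\bar\tau\le\gamma$, and apply
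Lemmas~\ref{lem:start} and~\ref{lem:run}. If $s_*<T$, then (ii) gives
$\mu_*=\Omega((\eta T)^{-1/2})=\Omega(\epsilon\ln^6(1/\epsilon))$, while
$\lambda_{s_*}=O(\epsilon\ln^5(1/\epsilon))$. This contradicts (i), so $s_*\ge T$.

By (iii), every regular bid in $(s_0,T]$ satisfies $1-b=(1+O(\gamma))c/\sqrt{\eta t}$. By
Lemma~\ref{lem:basic}, the probability of a stray bid in round $t$ tends to $0$ when
$\eta t\to\infty$. The stray rounds and the rounds up to $s_0$ have total length $O(\bar\tau)$,
so
\[
\eta\sum_{t\le T}(1-p_t)=(1+O(\gamma))\,2c\sqrt{\eta T}+O(\bar\tau).
\]
Both statements follow, since $\gamma$ is arbitrary.
\end{proof}

\section{Follow the Perturbed Leader}

\begin{proof}[Proof of Theorem~\ref{thm:ftpl}]
Let $\tilde u_i^t(b)=(v_i-b)\one[b>\max_{j\ne i}b_j^t]$ be the increment of the score of $b$,
and let $q_t$ be the second-highest bid in round $t$.

\step{Claim 1}: The sequence $q_t$ is nondecreasing.

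\step{Proof}: Ties between scores are broken in a fixed order. So if $b_i^{t+1}\ne b_i^t$, then
$\tilde u_i^t(b_i^{t+1})>\tilde u_i^t(b_i^t)\ge0$, and hence $b_i^{t+1}>q_t$. Thus the two
highest bidders of round $t$ bid at least $q_t$ again.

\step{Claim 2}: $\sum_{t\le r}\big(\tilde u_i^t(b)-\tilde u_i^t(b_i^t)\big)\le R$ for all $i$,
$b$ and $r$.

\step{Proof}: In round $t$ the maximum score grows by at most $\tilde u_i^t(b_i^{t+1})$. So
$\sum_{t\le r}\tilde u_i^t(b)\le K+\sum_{t\le r}\tilde u_i^t(b_i^{t+1})$. Suppose that
$\tilde u_i^t(b_i^{t+1})>0$ and $q_{t+1}=q_t$. Then $b_i^{t+1}$ is the unique highest bid of
round $t+1$, so $\tilde u_i^t(b_i^{t+1})=\tilde u_i^{t+1}(b_i^{t+1})$. By Claim 1, $q_t$
changes at most $1/\epsilon$ times. These rounds and round $r$ cost at most $1$ each.

\smallskip
Fix a grid point $z\le w$ and a horizon $T$. By Claim 1, the rounds $t\le T$ with $q_t<z$ form
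an initial segment, which contains all those with $p_t<z$. Apply Claim 2 to this segment with
$b=z$ and $i\in\{1,2\}$. In a round of the segment with $p_t\ge z$, either $i$ loses or she
would also have won by bidding $z$, so the term is nonnegative. Writing $m_i=v_i-z$, we get
\begin{equation}\label{eq:floor}
\sum_{t:\,p_t<z}(m_i-u_i^t)\le R\qquad(i=1,2).
\end{equation}

With sums over the rounds with $p_t<z$, put $N_1=\sum\theta_1^t$, $N_2=\sum(1-\theta_1^t)$,
\[
X_1(z)=R+\sum\theta_1^t(z-p_t),\qquad X_2(z)=R+\sum(1-\theta_1^t)(z-p_t).
\]
Then \eqref{eq:floor} gives $m_1N_2\le X_1(z)$ and $m_2N_1\le X_2(z)$. Let
$\Phi(z)=(m_1-\epsilon)X_2(z)+(m_2-\epsilon)X_1(z)$. Since
$X_i(z-\epsilon)=X_i(z)-\epsilon N_i$,
\[
\Phi(z-\epsilon)=m_1(X_2(z)-\epsilon N_2)+m_2(X_1(z)-\epsilon N_1)\ge\Phi(z).
\]
So $\Phi(z)\le\Phi(0)\le2R$. For $z\le w-2\epsilon$ we conclude that
\[
N_1+N_2\le\frac{X_2(z)}{m_2}+\frac{X_1(z)}{m_1}\le\frac{2R}{(m_1-\epsilon)(m_2-\epsilon)},
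\]
which is the first statement. Summing over $z$ gives
\[
\sum_{t\le T}(w-p_t)_+\le2\epsilon T+\int_0^1\min\Big\{T,\frac{2R}{y(y+\Delta)}\Big\}dy
\le2\epsilon T+\min\Big\{\sqrt{8RT},\ 1+\frac{2R\ln T}\Delta\Big\}.
\]
By Claim 2 the premise of \eqref{eq:err} holds, and the bound on $\err_T$ follows. (It is
trivial when $R>T$.)
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Agr} S.~Agrawal. Square-root revenue loss of approximate correlated equilibria in
first-price auctions. arXiv:2612.32572, 2026.
\bibitem{AZL} M.~\c{S}.~Ahunbay, W.~Zheng and T.~Lin. Gradient dynamics in first-price
auctions: Iterative strategy elimination via cubic potentials. arXiv:2606.05108, 2026.
\bibitem{BMSW} M.~Braverman, J.~Mao, J.~Schneider and S.~M.~Weinberg. Selling to a no-regret
buyer. EC 2018.
\bibitem{DHLZ} X.~Deng, X.~Hu, T.~Lin and W.~Zheng. Nash convergence of mean-based learning
algorithms in first price auctions. WWW 2022. arXiv:2110.03906.
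\bibitem{FLN} M.~Feldman, B.~Lucier and N.~Nisan. Correlated and coarse equilibria of
single-item auctions. WINE 2016.
\bibitem{Feng} Z.~Feng, G.~Guruganesh, C.~Liaw, A.~Mehta and A.~Sethi. Convergence analysis of
no-regret bidding algorithms in repeated auctions. AAAI 2021.
\bibitem{FS} Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line
learning and an application to boosting. \emph{J.\ Comput.\ Syst.\ Sci.} 55, 1997.
\bibitem{HMS} S.~Hon-Snir, D.~Monderer and A.~Sela. A learning approach to auctions.
\emph{J.\ Econ.\ Theory} 82, 1998.
\bibitem{IS} A.~B.~Ipsen and S.~Skoulakis. Revenue guarantees of no-swap-regret dynamics in
first price auctions. arXiv:2606.06085, 2026.
\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems.
\emph{J.\ Comput.\ Syst.\ Sci.} 71, 2005.
\bibitem{KN} Y.~Kolumbus and N.~Nisan. Auctions between regret-minimizing agents. WWW 2022.
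arXiv:2110.11855.
\bibitem{NZ} N.~Nisan and E.~Zerah. Domination-avoiding learning agents cannot collude.
arXiv:2606.01275, 2026.
\bibitem{Short} A square-root revenue shortfall in first-price auctions. arXiv:2612.11418,
2026.
\end{thebibliography}

\appendix
\section{Formation of the Front}\label{app:start}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
We study the symmetric continuous limit of the dynamics, which is the replicator equation, in
terms of the margin $x=1-b\in[0,1]$:
\[
G(x,0)=0,\qquad\partial_\tau G(x,\tau)=P(x,\tau):=\int_x^1f(y,\tau)\,dy,\qquad
f(x,\tau)=e^{xG(x,\tau)-\Lambda(\tau)} .
\]
Here $\Lambda(\tau)=\ln\int_0^1e^{xG(x,\tau)}dx$. The map from $G$ to $P$ is Lipschitz on
$C[0,1]$, so there is a unique global solution. It is smooth, since $P$ has one more derivative
in $x$ than $G$ has. Also $0\le G\le\tau$.

\step{Claim 1}: $G(x,\tau)\le8/x^2$.

\step{Proof}: Let $n=-\partial_xG=\int_0^\tau f\,ds$. We have $\partial_xf=(G-xn)f$ and
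$f=\partial_\tau n$, and $G$ increases with time. Hence
\[
\partial_xn=\int_0^\tau(G-xn)\,\partial_sn\,ds\le Gn-xn^2/2 .
\]
Put $J=-\partial_x(x^2G)=x^2n-2xG$. Then
\[
\partial_xJ=4xn-2G+x^2\partial_xn\le xn\,(4-J/2).
\]
So $\partial_xJ\le0$ wherever $J\ge8$. As $J=0$ at $x=0$, we have $J\le8$ everywhere. Since
$G(1,\tau)=0$, we get $x^2G=\int_x^1J\le8$.

\step{Claim 2}: Put $\Xi=\Lambda+\ln\tau$. Then $\Xi(\tau)/\sqrt\tau$ increases to a limit
$c\in[2/e,\sqrt8]$. With $x_\tau=c/\sqrt\tau$, we have
$\int_0^\tau P((1+d)x_s,s)\,ds=o(\tau)$ for every $d>0$, where $P=0$ for $x>1$.

\step{Proof}: Let $X,X'$ be independent with density $f(\cdot,\tau)$, and let
$Y=\tau\min\{X,X'\}$. Since $G\le\tau$,
\begin{equation}\label{eq:tail}
\Pr(X\le y)\le e^{y\tau-\Xi(\tau)} .
\end{equation}
Hence $\E(\Xi-Y)_+\le2$. We have $\Lambda'=\int xPf\,dx=\E Y/(2\tau)$. Therefore
$2\tau\Xi'=\E Y+2\ge\Xi+\E(Y-\Xi)_+$, that is,
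\[
\big(\Xi/\sqrt\tau\big)'\ge\frac{\E(Y-\Xi)_+}{2\tau^{3/2}}\ge0 .
\]
By Claim 1, $0\le\Lambda\le\max_x\min\{x\tau,8/x\}\le\sqrt{8\tau}$. So the limit $c$ exists,
and $\sqrt8\ge c\ge\Xi(e^2)/e\ge2/e$. Since $\Xi\le c\sqrt\tau$, we have
$\E(Y-\Xi)_+\ge dc\sqrt\tau\,P((1+d)x_\tau,\tau)^2$. Thus
$\int_1^\infty P((1+d)x_s,s)^2\,ds/s<\infty$, and the Cauchy--Schwarz inequality gives the last
statement.

\step{Claim 3}: There is $\kappa=\kappa(\gamma)>0$ such that, for all large $\tau$,
\begin{gather*}
\max_{x\ge(1+\gamma)x_\tau}xG(x,\tau)\le\max_xxG(x,\tau)-\kappa\sqrt\tau,\qquad
\max_xxG(x,\tau)=(1+O(\gamma))\,c\sqrt\tau,\\
\tau-G((1-\gamma)x_\tau,\tau)\le1/2 .
\end{gather*}

\step{Proof}: Take $d=\gamma/4$. If $s\ge(1+d)^2c^2/x^2$, then $x\ge(1+d)x_s$. So Claim 2 gives
$G(x,\tau)\le(1+d)^2c^2/x^2+o(\tau)$, uniformly in $x$. For
$(1+\gamma)x_\tau\le x\le16/(c\sqrt\tau)$ this yields
\[
xG(x,\tau)\le\Big(\frac{(1+d)^2}{1+\gamma}+o(1)\Big)c\sqrt\tau ,
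\]
and $(1+d)^2<1+\gamma$. For $x>16/(c\sqrt\tau)$, Claim 1 gives $xG\le c\sqrt\tau/2$. On the
other hand, $\max_xxG\ge\Lambda=(c+o(1))\sqrt\tau$. This proves the first statement. The second
follows, because the maximum is attained below $(1+\gamma)x_\tau$.

The left side of the third statement equals $\int_0^\tau(1-P((1-\gamma)x_\tau,s))\,ds$. By
\eqref{eq:tail}, the integrand is at most $\min\{1,e^{(1-\gamma)c\sqrt s-\Xi(s)}\}$, which is
integrable on $(0,\infty)$. For each fixed $s$, the integrand tends to $0$ as $\tau\to\infty$.
So the integral tends to $0$.

\smallskip
Now fix a large $\bar\tau$ and return to the agents. For $t\le s_0$, let $e_t$ be the maximum
of $|A_i^t(b)-G(1-b,\eta t)|$ over both bidders and all grid points $b\in[0,1]$. Below, $C$
denotes constants that depend only on $\bar\tau$.

With $x=1-b$, the log-weight $W_j^t(b)$ differs from $xG(x,\eta t)$ by at most $e_t+C\Delta$.
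Changing all log-weights by at most $\delta$ changes any probability by at most $2\delta$.
Replacing $[0,1]$ by the grid in $[0,v_j]$ changes the distribution function by at most
$C(\epsilon+\Delta)$. Hence
\[
|\E_t\theta(b,b_j^{t+1})-P(1-b,\eta t)|\le C(e_t+\epsilon+\Delta).
\]
Since $P$ is Lipschitz in time, (E1) gives
$e_t\le C\eta\sum_{r<t}e_r+C(\epsilon+\Delta+\sqrt{\eta\ln T})$. By Gr\"onwall's inequality,
$e_{s_0}\le C(\epsilon+\Delta)+o(1)$.

Let $a$ be $1-(1+\gamma)x_{\bar\tau}$ rounded down to the grid, and let $h$ be
$1-(1-\gamma)x_{\bar\tau}$ rounded up. Let $\epsilon$ and $\Delta$ be small. The first
statement of Claim 3 gives (B1), since $\kappa\sqrt{\bar\tau}>31\ln\bar\tau$. The third gives
(B2), since $j$ bid above $h$ for length at most $\tau_{s_0}-A_i^{s_0}(h)$. The second gives
the estimate for $M_i^{s_0}$. The bounds on $w-a$ and $h-a$ hold by construction.
\end{proof}

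\end{document}
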